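# Polynomial-time dictionary learning under a covariance condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of learning the atoms of an overcomplete dictionary without an initialisation, when the atoms are used with very different frequencies and the noise only has finite variance. Suppose the covariance of the signals is at most $\sigma^2$ and that samples of the noise are available. We show that every atom which is used with frequency $\tau$ and has coherence at most $\mu<1$ with the others can be found to accuracy $\varepsilon$. The running time is polynomial in the natural parameters and in $(2+\sigma t)^t$, where $t\approx\log(\sigma^2/\tau\varepsilon)/\log(1/\mu)$. The remaining atoms are arbitrary and may be infinite in number. A lower bound on the number of signals shows that a factor of this form is necessary. For a tight frame of $K$ equally frequent atoms in $\mathbb R^d$, with any constant coherence, we obtain polynomial time up to sparsity $d/\log^2K$. The supports are drawn with replacement, or independently with small probabilities. The main tool is a dimension-free inequality for products of matrix exponentials, which makes it possible to take convolution roots in high dimension.

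**Keywords:** dictionary learning; sparse coding; non-uniform support distribution; coherent dictionaries; global recovery; heavy-tailed noise; deconvolution; implicit moment tensors

## 1 Introduction

Signals $y_1,\dots,y_N\in\mathbb R^d$ are sparse in a dictionary $\Phi=(\phi_1,\dots,\phi_K)$ of unit vectors, called atoms, if each is close to a combination of few atoms,
$$y_n\approx\sum_{i\in I_n}x_{n,i}\,\phi_i,\qquad |I_n|\approx S .$$
Dictionary learning asks for $\Phi$ given only the signals [OF96]. In practice this is usually done by alternating minimisation, for instance with MOD [EAH99], K-SVD [AEB06] or ODL [MBPS10].

Ruetz and Schnass [RS23] analysed MOD and ODL in a model where each atom has its own frequency $\pi_i$. They proved convergence from a suitable initialisation, provided the coherence $\mu(\Phi)=\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|$ and the frequency-weighted operator norm satisfy
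$$\mu(\Phi)\lesssim \frac1{\log K}\qquad\text{and}\qquad\|\Phi D_{\sqrt\pi}\|\lesssim\frac1{\sqrt{\log K}} .\tag{1}$$
These conditions differ in nature. The second is an average. It bounds the covariance of the signals and makes sense even for an infinite dictionary. The first concerns every pair of atoms, however rarely used, and redundant dictionaries of practical interest tend to violate it [Sch26].

In [RS23] the lack of global guarantees is pointed out. Noise, atom-dependent coefficient distributions and recovery of only a part of the dictionary are left open. Together these suggest the following question.

*Does a bound on the covariance suffice to find an atom from scratch, at a cost governed by its own frequency and not by the rest of the dictionary?*

Known global algorithms do not answer it. Clustering and spectral methods [AGM14, AAN17, NW23] need coherence of roughly $d^{-1/2}$. Tensor methods [GVX14, BKS15, MSS16] tolerate constant coherence, but then in general need tensors of logarithmic order and hence quasi-polynomial time. For mixture models such tensors can be handled implicitly [LL22, DK24]. The estimators used there are polynomials in the data, however, and need light tails.

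**Our contribution.** We answer the question positively, and determine the cost up to the constant in the exponent. At constant coherence and accuracy, an atom of frequency $\tau$ can be found in polynomial time once the signals have standard deviation $O(1/\log(1/\tau))$ in every direction. If only the covariance of the noise is controlled, this condition cannot be relaxed, even with unlimited computation. Under the coherence condition in (1), any polylogarithmic bound on $\|\Phi D_{\sqrt\pi}\|$ gives polynomial time.

The algorithm never computes a sparse approximation. It undoes the superposition of atoms at the level of distributions, using bounded matrix-valued test functions. Our sampling models are close relatives of the rejective model of [RS23], but do not include it.

**Organisation.** Section 2 fixes notation. Section 3 introduces the signal model and the idea of the algorithm. Section 4 states and discusses the upper and lower bounds, and derives the upper bound from the moment estimates of Appendix A. Section 5 lists what remains open. Appendix B contains the key inequality and the proof of the lower bound.

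## 2 Notation and setting

Atoms are indexed by a finite or countable set, and $D_{\sqrt\pi}=\operatorname{diag}(\sqrt{\pi_i})$. We write $A^*$ for the adjoint, $\|A\|$ for the operator norm, $\langle A,B\rangle=\operatorname{tr}(A^*B)$, $\preceq$ for the semidefinite order and $\mathbb I$ for the identity. For unit vectors, $\operatorname{dist}(u,v)=\min\{\|u-v\|,\|u+v\|\}$.

We fix $\mu_0\in(0,1)$ and set $\kappa=1-\mu_0$. The letter $C$ denotes constants depending only on $\mu_0$. The *cost* of an algorithm is its number of samples plus its number of operations in real arithmetic. Eigendecompositions and matrix exponentials are counted as polynomial in the size of the matrix.

A *pencil* is a linear map $V(z)=\sum_{a=1}^dz_aV_a$ from $\mathbb R^d$ to real matrices. It is *balanced* if
$$\sum_aV_aV_a^*\preceq\mathbb I\qquad\text{and}\qquad\sum_aV_a^*V_a\preceq\mathbb I .$$
These sums do not depend on the orthonormal basis of $\mathbb R^d$. Choosing an eigenbasis of $\mathbb E\,\xi\xi^*$ shows that, for balanced $V$ and any random vector $\xi$,
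$$\mathbb E\,\xi\xi^*\preceq s^2\,\mathbb I\quad\Longrightarrow\quad\mathbb E\,V(\xi)^*V(\xi)\preceq s^2\,\mathbb I .\tag{2}$$
In particular $\|V(z)\|\le\|z\|$. A *wave of bandwidth $b$* is a matrix-valued function
$$f(z)=A_0\,e^{\mathrm is_1H_1(z)}A_1\cdots e^{\mathrm is_nH_n(z)}A_n,\tag{3}$$
where $\|A_j\|\le1$, the $H_j$ are balanced pencils of symmetric matrices, $s_j\ge0$ and $\sum_js_j\le b$. Waves satisfy $\|f(z)\|\le1$ everywhere. Finally, for a random vector $\xi$ we define the difference operator
$$\Delta_\xi f(v)=\mathbb Ef(v+\xi)-f(v).$$
All these operators commute.

## 3 Probabilistic model

Let $\pi_i>0$ be frequencies with $\sum_i\pi_i=S\in\mathbb N$.

**Definition 1 (Sampling).** Under *multinomial sampling*, the support $I$ is a list of $S$ independent indices, each equal to $i$ with probability $\pi_i/S$. Under *Poisson sampling*, each index $i$ is put on the list independently with probability $\pi_i\le1$.

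In both cases atom $i$ appears $\pi_i$ times on average. Rejective sampling arises from the first model by conditioning on having no repetition, and from the second by conditioning on the length of the list [Háj64].

**Definition 2 (Signal model).** The signals are
$$y=\sum_{i\in I}x_i\phi_i+w .$$
Each entry $i$ of the list receives an independent coefficient $x_i$, drawn from a symmetric law on $[-1,1]$ that may depend on $i$. The noise $w$ is independent, centred and has finite covariance. The learner receives independent copies of $y$ and of $w$.

Some information on the noise is necessary, since it could otherwise contain atoms of its own. In both sampling models
$$\mathbb E\,yy^*=\sum_i\pi_i\,\mathbb E[x_i^2]\,\phi_i\phi_i^*+\mathbb E\,ww^*,\tag{4}$$
so that $\|\mathbb E\,yy^*\|\le\|\Phi D_{\sqrt\pi}\|^2+\|\mathbb E\,ww^*\|$.

**Definition 3 (Prominent atoms).** The atom $\phi_i$ is *$(\tau,\mu)$-prominent* if
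$$|\langle\phi_i,\phi_j\rangle|\le\mu\ \text{ for all }j\ne i\qquad\text{and}\qquad\pi_i\,\mathbb P(|x_i|\ge\sqrt\mu)\ge\tau .$$

We now explain informally why such atoms can be found. Under multinomial sampling $y=z_1+\dots+z_S+w$, where the $z_s$ are copies of a single draw $z=x_i\phi_i$. Since $\langle\phi_i^{\otimes m},\phi_j^{\otimes m}\rangle=\langle\phi_i,\phi_j\rangle^m$, a prominent atom stands out in the moments of $z$ of logarithmic order. These tensors are too large to write down. Following Liu and Li [LL22], they can be compressed one factor at a time.

The difficulty is to estimate the compressed moments of $z$ from $y$. Polynomials in $y$ need not even be integrable. They behave badly without noise too, because several correlated atoms may fall into the same support. Characteristic functions have neither problem. If $\|\mathbb E\,yy^*\|\le\sigma^2$ and $\sigma\|v\|$ is small, then
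$$\mathbb Ee^{\mathrm i\langle v,z\rangle}=\big(\mathbb Ee^{\mathrm i\langle v,y\rangle}\big)^{1/S}\big(\mathbb Ee^{\mathrm i\langle v,w\rangle}\big)^{-1/S},$$
and both powers have rapidly convergent binomial series. But a compressed tensor has no evident short expansion into scalar exponentials.

We show that the same series converges on all waves, at a rate independent of the dimension and of the size of the matrices (Lemma 9). We also show that, after a suitable rescaling, the compression maps are balanced pencils. The compressed moments are then short combinations of waves (Lemmas 7 and 8).

## 4 Main result

**Theorem 4.** Let the signals follow Definition 2 with $\|\mathbb E\,yy^*\|\le\sigma^2$. Let $0<\mu\le\mu_0$, $0<\tau\le\min\{1,\sigma^2\}$ and $0<\varepsilon\le\kappa/4$, and set
$$t=\left\lceil\frac{\log(\sigma^2/\tau\varepsilon)}{\log(1/\mu)}\right\rceil .$$
Assume multinomial sampling with arbitrary frequencies, or Poisson sampling with $\max_i\pi_i\le e^{-Ct}$. Given the sampling scheme and $S,\sigma,\tau,\mu,\varepsilon$, Algorithm 1 below has cost at most
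$$\Big(\frac{dS}{\tau\mu\varepsilon}\Big)^{C}\,(2+\sigma t)^{Ct}.\tag{5}$$
With probability at least $0.9$ it returns a list of unit vectors such that

- (a) every $(\tau,\mu)$-prominent atom is within distance $\varepsilon$ of exactly one vector of the list;
- (b) every vector of the list is within distance $\varepsilon$ of an atom.

**Theorem 5.** Let $\mu,\tau,\varepsilon$ be as above, let $\sigma^2\le S$, and let $r\ge2$ be an integer with $\tau(17/\mu)^{r-1}\le\sigma^2/2$. Suppose an algorithm achieves (a) and (b) with probability $0.9$ from $N$ signals, for all multinomial models in $\mathbb R^2$ with these parameters. Then, even if it is told the law of the noise,
$$N\ge\tau^{-1}(\sigma r/21)^r .$$
If it only has to work for Gaussian noise, then still $N\ge\tau^{-1}(\sigma^2r/7)^{r/2}$.

Before the proof we go through what these statements mean.

**Polynomial time.** The bound (5) is polynomial whenever $\sigma t\le\mu^{-O(1)}$. Consider noiseless multinomial signals from $K\ge S$ atoms, all prominent, with $\tau,\varepsilon\ge K^{-O(1)}$. The whole dictionary is recovered in time polynomial in $d$ and $K$ in each of the following cases:

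1. $\mu=\mu_0$ and $\|\Phi D_{\sqrt\pi}\|=O(1/\log K)$;
2. $\mu=(\log K)^{-c}$ for some $c>0$, and $\|\Phi D_{\sqrt\pi}\|\le(\log K)^{O(1)}$.

The first case allows coherence $0.99$. The conditions of the second are weaker than (1).

**Generating dictionary.** Neither $K$ nor the smallest frequency appears in Theorem 4. Atoms that are not prominent may be arbitrarily rare and arbitrarily close to each other. For a unit norm tight frame with equal frequencies and no noise we can take $\sigma^2=S/d$. For fixed $\mu$ and $\mathbb P(|x_i|\ge\sqrt\mu)\gtrsim1$, the cost is then polynomial for
$$S\lesssim d/\log^2(K/d\varepsilon).$$

**Coefficients, noise and sampling.** The coefficient laws are unknown, may differ between atoms, and need not be bounded away from zero. The noise needs no moments beyond the second. The restriction for Poisson sampling holds, for example, if $\max_i\pi_i\le K^{-c}$, $\tau\varepsilon/\sigma^2\ge K^{-O(1)}$, $K$ is large and $\mu$ is a small enough constant.

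**Attainable accuracy.** Under multinomial sampling there is no limit on the accuracy, although supports may be ill-conditioned. For a fixed model the cost grows like $\varepsilon^{-O(\log\log(1/\varepsilon))}$.

**Optimality.** Fix $\mu$ and $\varepsilon$, and let $\sigma\le1$. For large $\sigma^2/\tau$, both $t$ and the largest admissible $r$ are of order $\log(\sigma^2/\tau)$. The last factor in (5) therefore has the right form. The cost is polynomial if $\sigma\log(1/\tau)$ stays bounded. If this product tends to infinity, superpolynomially many signals are needed, already for $S=1$ and $d=2$.

**Comparison to existing results.** The clustering algorithms of [AGM14, AAN17] need $S\lesssim\sqrt d$. Novikov and White [NW23] reach almost linear sparsity, for uniform supports and nearly tight restricted isometries of coherence $O(\log d/\sqrt d)$. The sum-of-squares algorithms of [BKS15, MSS16] allow more general dependence between coefficients than we do. At constant coherence, however, they use tensors of order at least proportional to $\log\|\Phi\|$, which takes time $d^{\Omega(\log d)}$ once $K\ge d^{1+c}$.

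For $S=1$ and $x_i=\pm1$, our model is a location mixture with means $\pm\phi_i$. Replacing most signals by noise samples makes the first term of (4) small. So for $K$ means of constant coherence and inverse polynomial weights, Theorem 4 gives polynomial time for *every* noise law with standard deviation $O(1/\log K)$ in each direction. Earlier polynomial-time results need one of the following:

- a Poincaré inequality, at noise level $1/\log^{1+c}K$ [LL22];
- Gaussian noise, at level $1/\sqrt{\log K}$ [DK24];
- a slowly decaying characteristic function [KKLZ26].

Those results do not require the means to lie on a sphere.

**Proof of Theorem 4.** We use the parameters
$$\delta=\frac{\kappa\varepsilon^2}{100},\qquad m=3+\left\lceil\frac{\log(32\sigma^2/\tau\delta)}{\log(1/\mu)}\right\rceil,\qquad q=\frac{\tau\mu^{m+1}}{2S},$$
$$\theta=\frac{q^2\delta}{32m},\qquad\lambda=\frac{q\delta}{12},\qquad\eta=\frac{\theta\delta}{d^2}.$$
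Then $m\le Ct$, and $1/\eta$ is bounded by an expression of the form (5). Every prominent atom satisfies $\frac{\pi_i}{2S}\mathbb Ex_i^{2m+2}\ge q$.

Lemma 8 gives, with probability $0.95$ and within the cost (5), a symmetric matrix $\hat M$ with
$$\|\hat M-M\|\le\eta,\qquad M=\sum_jq_j\,f_jf_j^*\otimes\phi_j\phi_j^* .$$
Here $f_j\in\mathbb R^R$, $R\le2/\theta$ and $\|f_j\|\le1$. By (4) and (12), the weights $q_j\ge0$ satisfy
$$\sum_jq_j\le1,\qquad\sum_jq_j\phi_j\phi_j^*\preceq\frac{\sigma^2}S\,\mathbb I .\tag{6}$$
For every prominent $\phi_i$ and every $j$ we also have
$$q_i\ge q,\qquad\big|\langle f_i,f_j\rangle-\langle\phi_i,\phi_j\rangle^m\big|^2\le\frac{2m\theta}q=\frac{q\delta}{16}.\tag{7}$$
We extract atoms from $\hat M$ by a random contraction, in the spirit of [MSS16].

> **Algorithm 1.**
>
> 1. Compute $\hat M$. If $R=0$, return the empty list.
> 2. For $h\in\mathbb R^R$ put $\hat\Sigma_h=(h\otimes\mathbb I)^*\hat M(h\otimes\mathbb I)$. Let $B$ be the symmetric matrix with $h^*Bh=\operatorname{tr}\hat\Sigma_h+2\lambda\|h\|^2$, and let $\mathcal E=\{h:h^*Bh=1\}$.
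> 3. For a $d\times d$ matrix $A$, define $\mathrm{Round}(A)$ as follows. Find $h\in\mathcal E$ maximising $\langle A,\hat\Sigma_h\rangle$, which is a generalised eigenvalue problem. Return a unit eigenvector for the largest eigenvalue of $\hat\Sigma_h$, and call this eigenvalue its score.
> 4. Repeat $\lceil(2R)^C\log(20S/\tau)\rceil$ times: draw a $d\times d$ matrix $G$ with independent standard Gaussian entries, compute $u=\mathrm{Round}(G)$ and $v=\mathrm{Round}(uu^*)$, and keep $v$ if its score is at least $1-\varepsilon^2/10$.
> 5. Return a maximal subset of the kept vectors with pairwise distances greater than $2\varepsilon$.

The cost is bounded by (5). If $R=0$, then (7) with $j=i$ shows that no atom is prominent. So assume $R\ge1$.

**Preliminaries.** Put $\omega_j(h)=q_j\langle h,f_j\rangle^2$ and $\Sigma_h=\sum_j\omega_j(h)\phi_j\phi_j^*$. Then $\|\hat\Sigma_h-\Sigma_h\|\le\eta\|h\|^2$. Since $d\eta\le\lambda$,
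$$\sum_j\omega_j(h)+\lambda\|h\|^2\le h^*Bh\le\sum_j\omega_j(h)+3\lambda\|h\|^2 .\tag{8}$$
In particular $B$ is positive definite, and every $h\in\mathcal E$ satisfies
$$\operatorname{tr}\Sigma_h=\sum_j\omega_j(h)\le1,\qquad\|\hat\Sigma_h-\Sigma_h\|\le\eta/\lambda\le\delta/d^2 .\tag{9}$$
For such $h$ and unit vectors $u,v$ we have $u^*\Sigma_hu+v^*\Sigma_hv\le\|uu^*+vv^*\|=1+|\langle u,v\rangle|$. Hence
$$u^*\Sigma_hu\ge1-\alpha\ \text{ and }\ v^*\Sigma_hv\ge1-\alpha\quad\Longrightarrow\quad\operatorname{dist}(u,v)\le2\sqrt\alpha .\tag{10}$$

**Kept vectors are close to atoms.** By (9), a kept vector satisfies $\sum_j\omega_j(h)\langle v,\phi_j\rangle^2=v^*\Sigma_hv\ge1-\varepsilon^2/4$. The weights sum to at most one, so $\langle v,\phi_j\rangle^2\ge1-\varepsilon^2/4$ for some $j$. This proves (b).

**A prominent atom can be singled out.** Fix a prominent atom $\phi=\phi_i$. By (6), (7) and the choice of $m$,
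$$\sum_{j\ne i}q_j\langle f_i,f_j\rangle^2\le2\mu^{2m-2}\frac{\sigma^2}S+\frac{q\delta}8=4q\mu^{m-3}\frac{\sigma^2}\tau+\frac{q\delta}8\le\frac{q\delta}4 .$$
By (8) this gives $f_i^*Bf_i\le\omega_i(f_i)+q\delta/2$. Also $\omega_i(f_i)=q_i\|f_i\|^4\ge q/2$ by (7). So the positive multiple $h_0$ of $f_i$ that lies in $\mathcal E$ satisfies
$$\phi^*\Sigma_{h_0}\phi\ge\omega_i(h_0)\ge1-\delta .\tag{11}$$

**First rounding.** Let $E$ be the matrix with columns $\sqrt{q_j}B^{-1/2}f_j$. By (8), $\|E\|\le1$. For $1\le a,b\le d$ set $X_{ab}=E\operatorname{diag}_j(\phi_{j,a}\phi_{j,b})E^*$. Then
$$\sup_{h\in\mathcal E}|\langle G,\Sigma_h\rangle|=\Big\|\sum_{a,b}G_{ab}X_{ab}\Big\|,\qquad\sum_{a,b}X_{ab}^2\preceq E\operatorname{diag}_j\Big(\sum_{a,b}\phi_{j,a}^2\phi_{j,b}^2\Big)E^*\preceq\mathbb I .$$
A Gaussian series of symmetric $R\times R$ matrices whose squares sum to at most $\mathbb I$ has expected norm at most $\sqrt{2\log(2R)}$ [Tro15, Theorem 4.1.1].

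Write $G=g\phi\phi^*+G'$, where $g=\phi^*G\phi$ is standard Gaussian and independent of $G'$. By Jensen's inequality the same bound holds with $G'$ in place of $G$. Using (9) and $\mathbb E\|G'\|_F\le d$, we get
$$\mathbb E\sup_{h\in\mathcal E}|\langle G',\hat\Sigma_h\rangle|\le\Lambda:=1+\sqrt{2\log(2R)} .$$
Call a repetition *good* for $\phi$ if this supremum is at most $2\Lambda$ and $g\ge400\Lambda/\kappa^2$. By Markov's inequality and independence, this has probability at least $(2R)^{-C}$.

In a good repetition, comparing the maximiser $h$ with $h_0$ gives
$$\phi^*\hat\Sigma_h\phi\ge\phi^*\hat\Sigma_{h_0}\phi-\frac{4\Lambda}g\ge1-2\delta-\frac{\kappa^2}{100}.$$
The top eigenvector $u$ does at least as well as $\phi$. So both $\phi^*\Sigma_h\phi$ and $u^*\Sigma_hu$ are at least $1-3\delta-\kappa^2/100\ge1-\kappa^2/64$. By (10), $\operatorname{dist}(u,\phi)\le\kappa/4$.

**Second rounding.** Let $a_j=\langle u,\phi_j\rangle^2$. Then $a_i\ge(1-\kappa/4)^2$, and for $j\ne i$ we have $a_j\le(1-3\kappa/4)^2\le a_i-\kappa/2$. Let $h$ now denote the maximiser in $\mathrm{Round}(uu^*)$. By (9) and (11),
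$$a_i-3\delta\le u^*\Sigma_{h_0}u-2\delta\le u^*\Sigma_hu\le a_i-\frac\kappa2\big(1-\omega_i(h)\big).$$
Therefore $\phi^*\Sigma_h\phi\ge\omega_i(h)\ge1-0.06\,\varepsilon^2$. The score of $v$ is then at least $1-\varepsilon^2/10$, so $v$ is kept. By (10) with $\alpha=\varepsilon^2/4$, we have $\operatorname{dist}(v,\phi)\le\varepsilon$.

**Pruning.** There are at most $S/\tau$ prominent atoms. With probability $0.95$ each of them has a good repetition, and hence a kept vector within distance $\varepsilon$. By maximality, some returned vector lies within $3\varepsilon$ of $\phi_i$, and by (b) it lies within $\varepsilon$ of some atom. That atom is $\phi_i$, because all other atoms have distance at least $\sqrt{2\kappa}>4\varepsilon$ from $\phi_i$. Two returned vectors cannot both be within $\varepsilon$ of $\phi_i$. This proves (a). ∎

## 5 Discussion

In the models considered here, a bound on the covariance of the signals is enough to learn every frequent and distinguishable atom from scratch. The coherence only determines the order $t$ of the moments that are needed. For noise of bounded covariance, the resulting cost matches the worst-case number of signals up to the constant in the exponent.

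Three limitations should be stated.

First, the exponent $C$ is large. The algorithm is not a practical competitor to MOD or ODL, and we prove nothing about their behaviour from a random start.

Second, rejective sampling is not covered, and Poisson sampling only for small probabilities. The compression step needs the deconvolved moments to be positive combinations of tensor powers. Outside our models they acquire negative terms, which could hide rare atoms.

Third, the matching lower bound uses non-Gaussian noise. For Gaussian noise and constant coherence there remains a window $1/\log(1/\tau)\ll\sigma\lesssim1/\sqrt{\log(1/\tau)}$, in which our cost grows like $\tau^{-O(\log\log(1/\tau))}$. We do not know whether polynomial time is possible there, and we prove no lower bound for noiseless signals.

## Appendix A. Proofs of the moment estimates

Fix an integer $m\ge1$. For Poisson sampling assume $\max_j\pi_j\le e^{-48(m+1)}$, which follows from the hypothesis of Theorem 4. Let $Q_j$ be the law of $x_j\phi_j$. We define a finite signed measure $\nu=\sum_j\nu_j$ by
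$$\nu_j=\frac{\pi_j}SQ_j\quad\text{(multinomial)},\qquad\nu_j=\frac2{3S}\sum_{k\ge1}\frac{(-1)^{k-1}r_j^k}k\,Q_j^{*k}\quad\text{(Poisson)},$$
where $r_j=\pi_j/(1-\pi_j)$ and $Q_j^{*k}$ is the $k$-fold convolution. Set $q_{j,l}=\int\|z\|^{2l}d\nu_j$. For $1\le l\le m+1$ and $n=2l$ we have
$$\frac{\pi_j}{2S}\,\mathbb Ex_j^{2l}\le q_{j,l}\le\frac{\pi_j}S\,\mathbb Ex_j^{2l},\qquad\int e^{22n\|z\|}\,d|\nu|\le3e^{22n}.\tag{12}$$

This is immediate in the multinomial case. In the Poisson case, $\pi_j\le r_j\le1.01\pi_j$ and $\pi_j\le e^{-24n}$. The $n$-th moment of $Q_j^{*k}$ is at most $k^n\,\mathbb Ex_j^n\le2^{n(k-1)}\mathbb Ex_j^n$. So the terms with $k\ge2$ change $q_{j,l}$ by a relative amount of at most $\sum_{k\ge2}(2^nr_j)^{k-1}\le0.01$, which gives the first claim. The second holds because $Q_j^{*k}$ lives on $\{\|z\|\le k\}$ and $r_je^{22n}\le1/2$.

The first lemma passes from signals to single atoms. Inverting a random sum by a series is classical in one dimension [BG03]. The new point is that the series converges on waves.

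**Lemma 6.** Let $f$ be a wave of bandwidth $1/(4\sigma)$ with $f(0)=0$, and let $\eta,\gamma\in(0,1/2)$. Then $\int f\,d\nu$ can be estimated within $\eta$ in operator norm, with probability $1-\gamma$. The cost is polynomial in $1/\eta$, $\log(1/\gamma)$ and the size of the description (3).

**Proof.** Consider multinomial sampling first, and let $z\sim\nu$. Then $1+\Delta_y=(1+\Delta_z)^S(1+\Delta_w)$. By (4), $\mathbb Ezz^*\preceq(\sigma^2/S)\mathbb I$ and $\mathbb Eww^*\preceq\sigma^2\mathbb I$. Lemma 9 therefore gives
$$\|\Delta_z^j\Delta_w^kf(0)\|\le(32S)^{-j}\,32^{-k}.$$

Consider the Banach algebra of power series $g=\sum g_{jk}a^jc^k$ in two commuting variables, with norm $\sum|g_{jk}|(32S)^{-j}32^{-k}$. The bound above says that $g\mapsto g(\Delta_z,\Delta_w)f(0)$ is a linear contraction on this algebra. The element $p=(1+a)^S(1+c)$ satisfies $\|p-1\|\le e^{1/16}-1\le1/4$. So the binomial series in the formal identity $1+a=p^{1/S}(1+c)^{-1/S}$ converge in norm, and
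$$\int f\,d\nu=\sum_{j,k\ge0}\binom{1/S}j\binom{-1/S}k\Delta_y^j\Delta_w^kf(0).$$

For Poisson sampling, split $\frac{3S}2\nu=\nu_+-\nu_-$ into the terms with odd and even $k$. Put $L_\pm f(v)=\int(f(v+z)-f(v))\,d\nu_\pm$. Comparing Fourier transforms shows
$$1+\Delta_y=\exp(L_+-L_-)(1+\Delta_w).$$
The measures $\nu_\pm$ are finite and symmetric. Since $\sum_kr_j^k\le2\pi_j$, they satisfy $\int zz^*d\nu_\pm\preceq2\sigma^2\mathbb I$. Each $L_\pm$ is a multiple of a difference operator, so Lemma 9 applies and contributes a factor $1/16$ for each $L_\pm$.

Now repeat the argument with three variables $a_+,a_-,c$ of weights $1/16$, $1/16$, $1/32$, and with $p=e^{a_+-a_-}(1+c)$. We have $\|p-1\|\le e^{5/32}-1\le1/4$. The identity $a_+-a_-=\log p-\log(1+c)$ gives
$$\int f\,d\nu=\frac2{3S}\sum_{j\ge1}\frac{(-1)^{j-1}}j\big(\Delta_y^j-\Delta_w^j\big)f(0).$$

In both cases $\int f\,d\nu=\sum c_{jk}\Delta_y^j\Delta_w^kf(0)$, with known coefficients $|c_{jk}|\le1$ and $\|\Delta_y^j\Delta_w^kf(0)\|\le4^{-j-k}$. Truncating at $j,k\le J=\lceil\log_4(2/\eta)\rceil$ causes an error of at most $\eta/2$. After expanding the differences, the truncated sum is the expectation of
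$$\sum_{j,k\le J}c'_{jk}\,f(y_1+\dots+y_j+w_1+\dots+w_k),\qquad\sum|c'_{jk}|\le4^{J+1},$$
where the $y$'s and $w$'s are independent samples. This random matrix has norm $O(1/\eta)$. Averaging independent copies and applying Hoeffding's inequality to each entry finishes the proof. ∎

Next we pass from waves to products of pencils.

**Lemma 7.** Let $n=2l$ with $1\le l\le m+1$, and let $V_1,\dots,V_n$ be balanced pencils of compatible sizes. Then
$$\sum_jq_{j,l}\,V_1(\phi_j)\cdots V_n(\phi_j)$$
can be estimated within $\eta$, with probability $1-\gamma$. The cost is polynomial in $(2+\sigma n)^n$, $1/\eta$, $\log(1/\gamma)$ and the size of the pencils.

**Proof.** By homogeneity the sum equals $\int V_1(z)\cdots V_n(z)\,d\nu$. The symmetric pencils
$$H_k=\begin{pmatrix}0&V_k\\V_k^*&0\end{pmatrix}$$
are balanced. Let $g(s,z)$ be the product, over $k=1,\dots,n$, of the upper right blocks of $e^{\mathrm isH_k(z)}$. For $s\ge0$ this is a wave of bandwidth $ns$ that vanishes at $z=0$. Moreover
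$$g(s,z)=(\mathrm is)^nV_1(z)\cdots V_n(z)+O(s^{n+1}),\qquad\|\partial_s^kg(s,z)\|\le(n\|z\|)^k .$$

We extract the coefficient of $s^n$ by interpolation. Let $\beta=1/(1+4\sigma n)$ and $D=\lceil\log_2(6\beta^{-n}e^{22n}/\eta)\rceil\ge n$. Take the nodes $s_k=\beta k/D$ for $0\le k\le D$, and let $c_k$ be the coefficient of $s^n$ in the $k$-th Lagrange polynomial. On the circle $|s|=\beta$ that polynomial is bounded by $(2D)^D/(k!(D-k)!)$. Cauchy's estimate gives
$$\sum_k|c_k|\le\beta^{-n}(4e)^D .$$

On $[0,\beta]$, the function $g(\cdot,z)$ differs from its Taylor polynomial of degree $D$ by at most
$$\frac{(n\|z\|)^{D+1}}{(D+1)!}\le22^{-D}e^{22n\|z\|}.$$
Interpolation is exact on the Taylor polynomial. By (12) and $4e/22<1/2$,
$$\Big\|\sum_kc_k\int g(s_k,z)\,d\nu-\mathrm i^n\int V_1(z)\cdots V_n(z)\,d\nu\Big\|\le3\beta^{-n}e^{22n}2^{-D}\le\frac\eta2 .$$
Each $g(s_k,\cdot)$ has bandwidth at most $n\beta\le1/(4\sigma)$. We estimate its integral by Lemma 6, to accuracy $\eta\beta^n(4e)^{-D}/2$ and with failure probability $\gamma/(D+1)$. The inverse of this accuracy is polynomial in $(2+\sigma n)^n/\eta$. ∎

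The last lemma builds the compressed moments. The nested projections are those of [LL22, DK24]. What we add is a rescaling that makes them balanced. It rests on an inequality known in quantum information as the reduction criterion [HH99].

**Lemma 8.** Let $0<\theta\le1/2$, $0<\eta\le\theta/(2d)$ and $q_j=q_{j,m+1}$. At a cost polynomial in $d$, $1/\eta$ and $(2+\sigma m)^m$, one can compute $R$ and a symmetric matrix $\hat M$ such that the following holds with probability $0.95$. We have $R\le2/\theta$, and there are vectors $f_j\in\mathbb R^R$ with $\|f_j\|\le1$ and
$$\Big\|\hat M-\sum_jq_j\,f_jf_j^*\otimes\phi_j\phi_j^*\Big\|\le\eta .$$
Moreover, if $\frac{\pi_i}{2S}\mathbb Ex_i^{2m+2}\ge q>0$, then $|\langle f_i,f_j\rangle-\langle\phi_i,\phi_j\rangle^m|^2\le2m\theta/q$ for all $j$.

**Proof.** Start with the scalars $F_0(z)=1$ and $\Gamma_0=1$. Given $F_l$, where $0\le l\le m$, define
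$$N_l=\sum_jq_{j,l+1}F_l(\phi_j)F_l(\phi_j)^*,\qquad M_l=\sum_jq_{j,l+1}F_l(\phi_j)F_l(\phi_j)^*\otimes\phi_j\phi_j^* .$$
Using fresh samples we compute a symmetric $\hat M_l$ with $\|\hat M_l-M_l\|\le\eta$, as explained below.

For $l<m$, let $\Gamma_{l+1}$ be the diagonal matrix of those eigenvalues of $\hat M_l$ that are at least $\theta$. Let the rows of $W_{l+1}$ be corresponding orthonormal eigenvectors, and put
$$F_{l+1}(z)=W_{l+1}\big(F_l(z)\otimes z\big).$$
If there is no such eigenvalue, all later spaces have dimension zero and $R=0$. At the end we set $f_j=F_m(\phi_j)$ and $\hat M=\hat M_m$.

*Dimension.* We have $\|F_l(\phi_j)\|\le1$, and so $\operatorname{tr}M_l\le1$ by (12). Since $\eta\le\theta/2$,
$$\tfrac12\Gamma_{l+1}\preceq W_{l+1}M_lW_{l+1}^*\preceq\tfrac32\Gamma_{l+1}.\tag{13}$$
Taking traces shows that $F_{l+1}$ has at most $2/\theta$ coordinates.

*Balance.* By (12), $q_{j,l+1}\le2q_{j,l}$ for $l\ge1$. With (13) this gives $N_l\preceq2W_lM_{l-1}W_l^*\preceq3\Gamma_l$. The bound $N_0\le3\Gamma_0$ is trivial. Because the atoms have norm one,
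$$M_l\preceq N_l\otimes\mathbb I,\qquad\sum_a(\mathbb I\otimes e_a)^*M_l(\mathbb I\otimes e_a)=N_l .$$
All eigenvalues of $\hat M_l$ are at least $-\eta$. Hence its truncation $Z=W_{l+1}^*\Gamma_{l+1}W_{l+1}$ satisfies $Z\preceq M_l+2\eta\,\mathbb I$. As $2d\eta\,\mathbb I\preceq\Gamma_l$, it follows that
$$Z\preceq4\,\Gamma_l\otimes\mathbb I,\qquad\sum_a(\mathbb I\otimes e_a)^*Z(\mathbb I\otimes e_a)\preceq4\,\Gamma_l .\tag{14}$$
Now define
$$Y=\tfrac12\,\Gamma_{l+1}^{1/2}W_{l+1}(\Gamma_l^{-1/2}\otimes\mathbb I),\qquad V_{l+1}(z)=Y(\mathbb I\otimes z).$$
The first inequality in (14) says that $\|Y\|\le1$, so $\sum_aV_{l+1}(e_a)V_{l+1}(e_a)^*=YY^*\preceq\mathbb I$. The second says that $\sum_aV_{l+1}(e_a)^*V_{l+1}(e_a)\preceq\mathbb I$. Thus $V_{l+1}$ is balanced.

*Estimation.* Suppose the estimates at all levels before $l$ are accurate, so that $V_1,\dots,V_l$ are known and balanced. By induction, $V_l(z)\cdots V_1(z)=2^{-l}\Gamma_l^{1/2}F_l(z)$. The pencil $U(z)=d^{-1/2}\,\mathbb I\otimes z$ is balanced, and so is the adjoint of any balanced pencil. Writing $P(z)=U(z)V_l(z)\cdots V_1(z)$, we have
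$$M_l=4^ld\,(\Gamma_l^{-1/2}\otimes\mathbb I)\Big[\sum_jq_{j,l+1}P(\phi_j)P(\phi_j)^*\Big](\Gamma_l^{-1/2}\otimes\mathbb I).$$
The bracket involves a product of $2l+2$ balanced pencils. We estimate it by Lemma 7, to accuracy $\eta\theta/(4^ld)$ and with failure probability $0.05/(m+1)$. Taking the real symmetric part of the result gives $\hat M_l$.

*Frequent atoms survive.* Let $i$ be as in the statement, and set $v=F_l(\phi_i)\otimes\phi_i$. By (12), $M_l\succeq q\,vv^*$. With $\Pi=\mathbb I-W_{l+1}^*W_{l+1}$ we get
$$\|F_l(\phi_i)\|^2-\|F_{l+1}(\phi_i)\|^2=\|\Pi v\|^2\le\frac{\|\Pi M_l\Pi\|}q\le\frac{2\theta}q .$$
Therefore $1-\|f_i\|^2\le2m\theta/q$. By construction $F_m(z)=Wz^{\otimes m}$ for a matrix $W$ with orthonormal rows. Hence
$$\big|\langle\phi_i,\phi_j\rangle^m-\langle f_i,f_j\rangle\big|^2=\big|\langle(\mathbb I-W^*W)\phi_i^{\otimes m},\phi_j^{\otimes m}\rangle\big|^2\le1-\|f_i\|^2 .\qquad∎$$

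## Appendix B. Technical results

### B.1 Differences of waves

For scalar exponentials the next lemma is the elementary bound $|\mathbb Ee^{\mathrm i\langle v,\xi\rangle}-1|\le\frac12\mathbb E\langle v,\xi\rangle^2$. For $k=1$, the last step of its proof is the matrix Cauchy–Schwarz inequality used in [RS23, Appendix A]. For general $k$ it resembles the treatment of crossing pairings in [Buc01].

**Lemma 9.** Let $f$ be a wave of bandwidth $b$, and let $\xi_1,\dots,\xi_k$ be centred random vectors with $\mathbb E\,\xi_r\xi_r^*\preceq\sigma_r^2\,\mathbb I$. Then
$$\|\Delta_{\xi_1}\cdots\Delta_{\xi_k}f(0)\|\le\prod_{r=1}^k\frac{b^2\sigma_r^2}2 .$$

**Proof.** We may take the $\xi_r$ independent and assume $\sum_js_j=b$ in (3). Cut $[0,b]$ into consecutive intervals of lengths $s_1,\dots,s_n$, and write $H_u=H_j$ for $u$ in the $j$-th interval.

For a step function $\zeta:[0,b]\to\mathbb R^d$, define $U(\zeta)$ as follows. Split the $j$-th interval into subintervals $J$ on which $\zeta$ is constant. In (3), replace $e^{\mathrm is_jH_j(z)}$ by the product of the matrices $e^{\mathrm i|J|H_j(\zeta|_J)}$, ordered from left to right. Refining the subintervals does not change $U(\zeta)$, and $U(\zeta)=f(z)$ if $\zeta\equiv z$.

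Apart from finitely many exceptions, each $u\in[0,b]$ marks a position in this product. We write $U(\zeta)[u{:}\,\xi]$ for the product with $\mathrm iH_u(\xi)$ inserted at that position, and use the same notation for several insertions.

The matrix $U(\zeta+\xi\mathbf 1_{[u,v]})$ is continuous and piecewise smooth in each of $u$ and $v$. Since the pencils are linear, differentiating in $v$ inserts $\mathrm iH_v(\xi)$ at $v$, and differentiating in $u$ inserts $-\mathrm iH_u(\xi)$ at $u$. Applying the fundamental theorem of calculus twice gives
$$\begin{aligned}U(\zeta+\xi)-U(\zeta)&=\int_0^bU(\zeta+\xi\mathbf 1_{[u,b]})[u{:}\,\xi]\,du\\&=\int_0^bU(\zeta)[u{:}\,\xi]\,du+\iint_{u<v}U(\zeta+\xi\mathbf 1_{[u,v]})[u{:}\,\xi,\ v{:}\,\xi]\,du\,dv .\end{aligned}$$
This identity remains true if the product already contains other insertions. The first term in the last line is linear in $\xi$, so it has mean zero when $\xi$ is centred. Using the identity for $\xi_1,\dots,\xi_k$ in turn, we obtain
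$$\Delta_{\xi_1}\cdots\Delta_{\xi_k}f(0)=\int\mathbb E\;U\Big(\sum_r\xi_r\mathbf 1_{[u_r,v_r]}\Big)\big[u_r{:}\,\xi_r,\ v_r{:}\,\xi_r\ \ (r\le k)\big]\,du\,dv .\tag{15}$$
The integral runs over $0<u_r<v_r<b$ for all $r$, a region of volume $(b^2/2)^k$. Fubini's theorem applies because the product has norm at most $\prod_r\|\xi_r\|^2$. It remains to bound the expectation in (15) by $\prod_r\sigma_r^2$, for distinct positions $u_r,v_r$.

Apply the product to a fixed unit vector, moving from right to left. Call $\xi_r$ *active* between the positions $v_r$ and $u_r$. No factor outside this range depends on $\xi_r$, so we may average over $\xi_r$ as soon as we pass $u_r$. The current vector $\psi$ then depends only on the active variables. There are three kinds of steps.

1. Between insertions, $\psi$ is multiplied by a contraction. So $\mathbb E\|\psi\|^2$ does not increase.
2. At $v_r$, the variable $\xi_r$ is independent of $\psi$. By (2), $\mathbb E\|H_{v_r}(\xi_r)\psi\|^2\le\sigma_r^2\,\mathbb E\|\psi\|^2$.
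3. At $u_r$, the vector $\psi$ is replaced by $\mathrm i\,\mathbb E_{\xi_r}[H_{u_r}(\xi_r)\psi]$. Fix the other variables. For every unit vector $a$, the Cauchy–Schwarz inequality and (2) give
$$\big|\mathbb E_{\xi_r}\langle H_{u_r}(\xi_r)a,\psi\rangle\big|^2\le\sigma_r^2\,\mathbb E_{\xi_r}\|\psi\|^2 .$$
So $\mathbb E\|\psi\|^2$ is again multiplied by at most $\sigma_r^2$.

The final vector is deterministic and has norm at most $\prod_r\sigma_r^2$. ∎

### B.2 Proof of Theorem 5

We use moment matching, as is common in lower bounds for mixtures [RV17]. The atom $e_1$ will be imitated by a small change in the frequencies of atoms far away from it.

*The two models.* Put $n=r-1$, $z(s)=(s,(1-s)/2)$ and $s_k=\mu k/(3n)$ for $0\le k\le n$. Then $z(1)=e_1$. The points $z(s_k)$ lie in the unit ball and have second coordinate at least $1/3$. Their directions therefore have inner product at most $\mu$ with $e_1$ in absolute value.

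Let $\ell_k$ be the Lagrange polynomials for the nodes $s_k$, and define
$$\varrho=\delta_{z(1)}-\sum_{k=0}^n\ell_k(1)\,\delta_{z(s_k)} .$$
This signed measure has total mass zero. Its positive and negative parts $\varrho_\pm$ thus have the same mass, which is at most
$$\sum_k|\ell_k(1)|\le\sum_k\frac{(3n/\mu)^n}{k!\,(n-k)!}\le(6e/\mu)^n\le\frac{\sigma^2}{2\tau}.$$

Let $Q_\pm$ be the symmetrisation of $(\tau/S)\varrho_\pm$, completed to a probability measure by a mass at the origin. Each $Q_\pm$ is the law of one draw in a multinomial model, where the mass at the origin is the atom $e_2$ used with coefficient zero. In both models the first term of (4) has norm at most $\sigma^2/2$.

Under $Q_+$ the atom $e_1$ is $(\tau,\mu)$-prominent. Under $Q_-$ every atom has distance more than $2\varepsilon$ from $e_1$. So (a) and (b) distinguish the two models.

*Their distance.* Let the noise have a smooth density $p$, and put $v=(1,-1/2)$. By the Hermite–Genocchi formula there is a probability measure $\omega$ on $[0,1]$ such that, for all smooth $g$,
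$$g(1)-\sum_k\ell_k(1)g(s_k)=\frac{\prod_k(1-s_k)}{r!}\int g^{(r)}\,d\omega .$$
Applying this to $g(s)=p(y-z(s))$ and integrating over $y$ gives $\|\varrho*p\|_1\le\|\partial_v^rp\|_1/r!$. Exchanging the $S$ draws one at a time, we find
$$\|Q_+^{*S}*p-Q_-^{*S}*p\|_1\le S\,\|(Q_+-Q_-)*p\|_1\le\frac{\tau\,\|\partial_v^rp\|_1}{r!}.$$
A test that succeeds with probability $0.9$ under both models requires $N$ times this distance to be at least $1.6$. Hence
$$N\ge\frac{r!}{\tau\,\|\partial_v^rp\|_1}.$$

*The noise.* Let the two coordinates of $w$ be independent, with density $p_1(u)$ proportional to $\sin^4(Tu/4)/u^4$, where $T=5/\sigma$. Their variance is $12/T^2\le\sigma^2/2$, so $\|\mathbb E\,yy^*\|\le\sigma^2$. The function $p_1$ is entire of exponential type $T$. Bernstein's inequality in $L^1$ [Boa54, Chapter 11] therefore gives $\|p_1^{(k)}\|_1\le T^k$. It follows that $\|\partial_v^rp\|_1\le(3T/2)^r$, and with $r!\ge(r/e)^r$ we get $N\ge\tau^{-1}(\sigma r/21)^r$.

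For Gaussian noise with covariance $(\sigma^2/2)\mathbb I$, recall that the $r$-th Hermite polynomial has $L^2$ norm $\sqrt{r!}$. This gives $\|\partial_v^rp\|_1\le(5/(2\sigma^2))^{r/2}\sqrt{r!}$, and hence $N\ge\tau^{-1}(\sigma^2r/7)^{r/2}$. ∎
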